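\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{modelbox}{colback=gray!7,colframe=gray!35,boxrule=0.6pt,arc=1mm}
\tcolorboxenvironment{theorem}{colback=gray!5,colframe=gray!25,boxrule=0.5pt,arc=1mm}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\title{Sorting by Distance from Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner searches for an unknown ranking of $n$ items by proposing linear
orders. A proposal is rejected by naming a misordered pair, and up to $k$
rejections may be lies. Alon, Moran and Moran showed that $O(d^2\log n+dk)$
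queries suffice when the ranking comes from a linear function of $d$ features.
This covers ranking by Euclidean distance from an unknown point. We determine
how far the bound extends to other distances. When items are ranked by price
plus distance in a fixed norm, $O(\log n+k)$ queries suffice if and only if
the unit ball is a polytope. Every other norm, including that of the Euclidean
plane, requires $\Omega(n(k+1))$ queries. For the Manhattan norm on $\R^d$
the asymptotic cost of a lie is exactly $2^d$, and the complexity is
exponential in $d$ even without lies or prices. For $\ell_p$ distances without
prices, a bound of the form $\operatorname{poly}(d)(\log n+k)$ holds exactly
when $p$ is an even integer or $p=\infty$.
\end{abstract}

\section{Introduction}

Suppose that an app lists the caf\'es in town from best to worst, and that you
care about the price of a coffee plus the trouble of getting there. The app
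knows the prices and the map, but not where you are. When the list is wrong,
you point at two caf\'es that appear in the wrong order, and occasionally you
make a mistake. How many complaints does the app need? Your position consists
of just two numbers, so one expects the answer to be logarithmic in the number
of caf\'es. We show that this is true if you walk along a street grid, and
false if you walk in a straight line.

We use the feedback model of Alon, Moran and Moran~\cite{AMM}.

\begin{modelbox}
\textbf{Ranking by distance from counterexamples.}
An \emph{instance} consists of a norm on $\R^d$ and $n$ items with locations
$a_i\in\R^d$ and prices $\beta_i\in\R$. A \emph{user} $q\in\R^d$ ranks the
items by increasing cost
\[
  F_q(i)=\beta_i+\|a_i-q\|.
\]
Let $\cH$ be the class of rankings of users who have no ties. The learner
knows the instance and must find a target $\pi^\star\in\cH$. In each round:
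\begin{enumerate}[leftmargin=22pt,itemsep=2pt,topsep=4pt]
\item The learner submits a linear order $\pi$, not necessarily in $\cH$.
\item The oracle either accepts, which is allowed only if $\pi=\pi^\star$ and
ends the game, or names a pair of items.
\end{enumerate}
The pair is \emph{truthful} if $\pi$ and $\pi^\star$ order it differently, and
is a \emph{lie} otherwise. The oracle may lie at most $k$ times.
\end{modelbox}

An instance is \emph{unpriced} if all $\beta_i$ are zero. Our learners are
deterministic and do not use $k$. Our $\Omega(\cdot)$ bounds hold for the
expected number of queries of randomized learners that know $k$, against a
target fixed in advance.

Two bounds from \cite{AMM} set the scale. Arbitrary rankings take
$\Theta(n\log n+nk)$ queries. Rankings by an unknown linear function of $d$
known features take $O(d^2\log n+dk)$. Distance from an unknown point is
mentioned there as a source of such low-dimensional classes. Indeed, expanding
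the square shows that squared Euclidean distance, with or without a price, is
linear in $d+1$ features. It is natural to hope that the second bound needs
only that the user has few parameters. Our results show that it needs much
more.

\subsection{Our Results}

The first result classifies all norms.

\begin{theorem}\label{thm:norms}
Fix a norm on $\R^d$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If the unit ball is a polytope with $f$ facets, then every instance can
be learned with $O\bigl(f\,(d\log(nf)+k)\bigr)$ queries.
\item Otherwise, for every $n\ge2$, some instance with $n$ items requires
$\Omega(n(k+1))$ queries.
\end{enumerate}
\end{theorem}

Once $k\ge\log n$, the instances in (ii) are as hard as arbitrary rankings, up
to a constant factor. The lower bound holds even if the target is known to be
one of $n$ given rankings. A learner allowed to make intransitive predictions
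would then need only $O(\log n+k)$ rounds. Thus the difficulty lies entirely
in having to propose a linear order.

\paragraph{Manhattan distance.}
The $\ell_1$ ball has $2^d$ facets, so the bound in (i) is exponential in $d$.
This cannot be avoided.

\begin{theorem}\label{thm:manhattan}
Let $d\ge3$ and $n\ge2^d$. For the $\ell_1$ norm on $\R^d$, with or without
prices, the worst-case query complexity lies between
\[
 \Omega\bigl(2^d(\log(2n/2^d)+k)\bigr)
 \qquad\text{and}\qquad
 O\bigl(2^d(d\log n+k)\bigr).
\]
With prices, the worst-case deterministic complexity divided by $k$ tends to
exactly $2^d$ as $k\to\infty$.
\end{theorem}

For $n\ge4^d$ the two bounds differ only by a factor of $d$ in the noiseless
term. In dimension $\lfloor\log_2n\rfloor$, ranking by Manhattan distance takes
$\Omega(n)$ queries with no lies at all, while ranking by Euclidean distance
takes $O(\log^3n)$.

\paragraph{Other $\ell_p$ distances.}
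Without prices, the answer depends on the parity of the exponent.

\begin{theorem}\label{thm:lp}
Consider unpriced instances for the $\ell_p$ norm on $\R^d$, where
$1<p\le\infty$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $p$ is an even integer or $p=\infty$, then $O_p(d^2\log n+dk)$
queries suffice.
\item For every other $p$, some instances require $\Omega(n(k+1))$ queries as
soon as $d\ge\lceil p\rceil+2$. If $p<2$, then $d\ge3$ is enough.
\end{enumerate}
\end{theorem}

For example, in three dimensions the complexity is $O(\log n+k)$ for $p=1$ and
for $p=2$, and $\Omega(n(k+1))$ for every $p$ in between.

\paragraph{Queries from the class.}
For linear rankings, the bound of \cite{AMM} can be met by a learner whose
every query is the ranking of some user. This feature is lost already on the
street grid, where Theorem~\ref{thm:norms} gives $O(\log n+k)$.

\begin{theorem}\label{thm:proper}
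For the $\ell_1$ norm on $\R^2$ and every $n\ge14$, there is an instance on
which every learner whose queries belong to $\cH$ requires $\Omega(n(k+1))$
queries.
\end{theorem}

\paragraph{Size of the coordinates.}
The Manhattan instances can be taken to have integer coordinates and prices of
size polynomial in $n$. The instances in Theorems~\ref{thm:norms}(ii)
and~\ref{thm:lp}(ii) use about $n$ widely separated scales. They rule out
sublinear bounds in terms of $n$ and $d$, but we make no claim about bounds
that also depend on the bit length of the instance.

\paragraph{Organization of the paper.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related}
reviews earlier work. Sections~\ref{sec:norms}, \ref{sec:manhattan}
and~\ref{sec:lp} treat arbitrary norms, Manhattan distance and $\ell_p$
distances. Section~\ref{sec:open} lists what remains open.

\section{Proof Overview}\label{sec:overview}

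\subsection{Upper Bounds}

As in \cite{AMM}, we run weighted majority and need a linear order each of
whose comparisons is supported by a fixed fraction of the weight. For a
polyhedral norm, a user is described by $f$ numbers, one for each facet. We
let these numbers vary independently, which gives \emph{virtual users} who
need not be located anywhere in $\R^d$. A suitable median in this larger
space has support $1/f$ for every comparison it makes.
Theorem~\ref{thm:proper} shows that real users would not do.

\subsection{Lower Bounds}

\paragraph{Staircases.}
The \emph{Condorcet profile} on the items $0,\dots,m-1$ consists of the $m$
cyclic shifts of their natural order. It forces $\Omega(m(k+1))$
queries~\cite{AMM}. In Euclidean space without prices it needs dimension
$m-1$~\cite{BL}. Our task is to fit it into far fewer dimensions.

We look for items and users such that, along the sequence of items, the cost
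of user $t$ drops at item $t$ and is otherwise constant. We call this a
staircase. A small price that grows along the sequence then turns the
staircase into the Condorcet profile.

\paragraph{Curved unit balls.}
In the Euclidean plane, put an item of price $-x$ at $(-x,0)$ and a user at
$(u,\sqrt{2u})$. For large $u$ the cost is
\[
  \sqrt{(x+u)^2+2u}-x\;\approx\;u+\frac{u}{x+u}.
\]
The last term is close to $1$ when $x\ll u$ and close to $0$ when $x\gg u$.
Interleaving rapidly growing values of $x$ and $u$ therefore gives a
staircase. The same effect appears near any accumulation point of the extreme
points of a unit ball. For $\ell_p$ without prices, we extract a step from the
function $|x-u|^p$ by cancelling its leading binomial terms. Something
survives unless $p$ is even.

\paragraph{Manhattan distance.}
Here we double a configuration at the expense of one coordinate. Place two
copies corner to corner along the diagonal. An item in one copy sees all users
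of the other copy in a single orthant, so it changes their costs by a common
amount. One new coordinate, together with the price, cancels this amount
exactly. After $h$ doublings we have $2^h$ copies that do not disturb each
other. Starting from a single step, we obtain a staircase of exponential
length. Starting from a small binary search, we force the learner to run that
search in a constant fraction of the copies.

\section{Related Work}\label{sec:related}

\paragraph{Sorting from counterexamples.}
Bei, Chen and Zhang~\cite{BCZ} proved that arbitrary rankings take
$\Theta(n\log n)$ queries without lies. The model with lies, and the bounds
for linear rankings, are due to Alon, Moran and Moran~\cite{AMM}. We use their
Condorcet adversary, their random-branch argument, and their way of combining
a centerpoint with weighted majority~\cite{LW}. The model is a case of learning
with equivalence queries~\cite{Ang88}, and lower bounds from counterexamples
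that eliminate few candidates go back to Angluin~\cite{Ang90}. Jamieson and
Nowak~\cite{JN} study rankings by Euclidean distance when the learner chooses
the pairs.

\paragraph{Spatial preferences.}
Price plus travel cost is the model of Hotelling~\cite{Hot}. Bogomolnaia and
Laslier~\cite{BL} determined the Euclidean dimension of the Condorcet profile.
Every profile on $m$ items is realized by $\ell_1$ distances in dimension
$m-1$~\cite{Chen}, and the same holds for all $\ell_p$~\cite{ZC}; see also
\cite{LVS}, and \cite{EST} for the plane. Together with \cite{AMM}, these
embeddings give a lower bound of $\Omega(d\log d+dk)$. We know of no earlier
lower bound for distance rankings that is exponential in $d$, or polynomial in
$n$ for fixed $d$.

Our bounds do not follow from the mere absence of a linear representation.
There are $2^{n-1}$ single-peaked orders on a line, so representing them
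linearly takes $\Omega(n/\log n)$ features. Yet their majority relation is
acyclic~\cite{Black}, so a lie costs only $O(1)$ queries.

\paragraph{Tropical medians.}
Lemma~\ref{lem:median} is known. It is the splitter of Tokuyama and
Nakano~\cite{TN}, identified with a tropical Fermat--Weber point by
Com\u{a}neci and Joswig~\cite[Theorem~15]{CJ}. We include the short proof in
the weighted form that we need.

\section{Arbitrary Norms}\label{sec:norms}

This section proves Theorem~\ref{thm:norms}.

\subsection{The Upper Bound}

Write the norm as $\|x\|=\max_{c\in[f]}\langle\nu_c,x\rangle$. Put
$A_{ic}=\beta_i+\langle\nu_c,a_i\rangle$, and for $v\in\R^f$ define
\[
  G_v(i)=\max_{c\in[f]}\,(A_{ic}-v_c).
\]
Then $F_q=G_{y(q)}$, where $y(q)_c=\langle\nu_c,q\rangle$.

\begin{lemma}\label{lem:median}
For every finitely supported random vector $Y\in\R^f$ there is $v\in\R^f$ such
that, for each $c$,
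\[
  \Pr\bigl[v_c-Y_c=\max\nolimits_{c'}(v_{c'}-Y_{c'})\bigr]\ge1/f.
\]
\end{lemma}

\begin{proof}
Let $\psi(v)=\mathbb E\max_c(v_c-Y_c)-\frac1f\sum_cv_c$. This continuous
function does not change when a constant is added to all coordinates, and it
tends to infinity along the hyperplane $\sum_cv_c=0$. Hence it has a global
minimizer $v$. Its right derivative in $v_c$ is the displayed probability
minus $1/f$, and this is nonnegative at $v$.
\end{proof}

\begin{lemma}\label{lem:support}
For every distribution on $\cH$ there is a linear order $\pi$ such that,
whenever $\pi$ places $i$ before $j$, a random ranking does so with
probability at least $1/f$.
\end{lemma}

\begin{proof}
Choose one user for each ranking. Let $q$ be the resulting random user, and
apply Lemma~\ref{lem:median} to $Y=y(q)$. Let $\pi$ sort the items by $G_v$,
breaking ties arbitrarily. Suppose that $G_v(i)\le G_v(j)$, and choose $c$
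with $G_v(j)=A_{jc}-v_c$. With probability at least $1/f$, the number
$\lambda=v_c-Y_c$ is the largest coordinate of $v-Y$. In that event
\[
  G_Y(i)\le G_v(i)+\lambda\le G_v(j)+\lambda=A_{jc}-Y_c\le G_Y(j).
\]
Since $q$ has no ties, it ranks $i$ before $j$.
\end{proof}

Fix $0<\eta\le1/2$ and give each ranking in $\cH$ weight $1$. In every round,
query the order of Lemma~\ref{lem:support} for the normalized weights. Then
multiply by $1-\eta$ the weight of each ranking that agrees with the query on
the returned pair. The total weight is multiplied by at most $1-\eta/f$, and
the target loses weight only on lies. After $T$ rejections we have
$(1-\eta)^k\le|\cH|(1-\eta/f)^T$. Since $-\ln(1-\eta)\le\eta+\eta^2$, this gives
\begin{equation}\label{eq:upper}
  T\le\frac f\eta\ln|\cH|+(1+\eta)fk.
\end{equation}

To bound $|\cH|$, consider the $nf$ affine functions
$q\mapsto A_{ic}-\langle\nu_c,q\rangle$. Their nonconstant differences vanish
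on at most $(nf)^2$ hyperplanes, which cut $\R^d$ into at most $((nf)^2+1)^d$
open cells. The order of the costs is constant on each cell. The users with a
given strict ranking form an open set, which must meet a cell. Thus
$\ln|\cH|=O(d\log(nf))$, and $\eta=1/2$ proves Theorem~\ref{thm:norms}(i).

\subsection{The Lower Bound}

We first record the adversary of \cite{AMM} in a slightly more general form.

\begin{lemma}\label{lem:adversary}
Let $\sigma_1,\dots,\sigma_m\in\cH$. Suppose that for every permitted query
there is a pair on which the query agrees with at most one $\sigma_t$. Then a
deterministic learner needs at least $m(k+1)$ queries, and a randomized learner
needs at least $(m+1)(k+1)/2$ in expectation.
\end{lemma}

\begin{proof}
For each query fix such a pair, and an index $t$ such that the pair is
truthful for all the rankings except possibly $\sigma_t$. Run the learner
forever against these answers, charging each round to its index. Let
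$\tau_t\le\infty$ be the round in which $t$ is charged for the $(k+1)$st time.
The $j$th smallest of the $\tau_t$ is at least $j(k+1)$. If the target is
$\sigma_t$, the oracle can copy this run before round $\tau_t$ and be truthful
afterwards. It lies at most $k$ times and forces $\tau_t$ queries. Take the
maximum over $t$ for the first claim, and the average for the second.
\end{proof}

Lemma~\ref{lem:adversary} applies to the Condorcet profile. Every linear order
reverses some edge of the cycle $0\to1\to\dots\to m-1\to0$, and only one
cyclic shift reverses that edge.

We obtain the profile from the following observation. For $t\in[m]$, suppose
that item $s\in\{0,\dots,m-1\}$ has the value
\begin{equation}\label{eq:stair}
  \frac sm-\one[s\ge t]+\varepsilon_{st},
  \qquad|\varepsilon_{st}|<\frac1{2m}.
\end{equation}
Sorting by this value gives
$t\prec\dots\prec m-1\prec0\prec\dots\prec t-1$, which for $t=m$ is the natural
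order. So it suffices to find, for every $t$, a user whose costs are an
increasing function of \eqref{eq:stair}.

All our lower bounds involve finitely many users. We may therefore pad an
instance with distant items that create no ties for these users, and we do so
without further comment.

Now suppose that the unit ball is not a polytope. It then has infinitely many
extreme points, and they accumulate at some unit vector $e$. For $q\in\R^d$
and $x\ge0$ define
\[
  g_q(x)=\|xe+q\|-x-\|q\|.
\]
By the triangle inequality, $g_q$ is nonincreasing and bounded below, and
$g_q(0)=0$.

\begin{lemma}\label{lem:step}
For all $R,\varepsilon>0$ there is $q$ such that $g_q(R)\ge-\varepsilon$ and
$\lim_{x\to\infty}g_q(x)=-1$.
\end{lemma}

\begin{proof}
Choose an extreme point $e'\ne e$ with $\|e'-e\|\le\varepsilon/(2R)$, and let
$w=2e'-e$. Since $e'$ is the midpoint of $e$ and $w$, extremality gives
$\|w\|>1$. Hence $g_w(1)=1-\|w\|<0$, so $g_w$ tends to a negative limit
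$-\Delta$. Put $q=w/\Delta$. Then $g_q(x)=g_w(\Delta x)/\Delta\to-1$. Since
$q$ is a positive multiple of $w$,
\[
  \|Re+q\|\ge\|Rw+q\|-R\|w-e\|\ge R+\|q\|-\varepsilon.\qedhere
\]
\end{proof}

Let $\varepsilon=1/(3n)$ and $x_0=1$. For $t=1,\dots,n$, take $q_t$ from
Lemma~\ref{lem:step} with $R=x_{t-1}$, and then choose $x_t>x_{t-1}$ with
$g_{q_t}(x_t)\le-1+\varepsilon$. By monotonicity, $g_{q_t}(x_s)$ is within
$\varepsilon$ of $-\one[s\ge t]$ for all $s$. Put item $s$ at $-x_se$ with
price $s/n-x_s$, for $0\le s<n$. Then
\[
  F_{q_t}(s)=\|q_t\|+\frac sn+g_{q_t}(x_s),
\]
which is \eqref{eq:stair} plus a constant depending only on $t$.
Lemma~\ref{lem:adversary} now proves Theorem~\ref{thm:norms}(ii).

\section{Manhattan Distance}\label{sec:manhattan}

The upper bound in Theorem~\ref{thm:manhattan} is Theorem~\ref{thm:norms}(i)
with $f=2^d\le n$. We turn to the lower bounds. Until
Section~\ref{sec:proper} the norm is $\ell_1$.

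Prices can be removed at the expense of one dimension. Add a constant to make
them nonnegative, use them as a new coordinate of the items, and give every
user the new coordinate $0$.

\subsection{The Doubling Construction}

Write an item as $x=(a,\beta)$, and set
\[
  P(x)=\tfrac12(\|a\|-\beta),\qquad M(x)=\tfrac12(\|a\|+\beta).
\]
A \emph{frame} consists of a box $[0,L]=\prod_c[0,L_c]$, the \emph{start item}
$o=(0,0)$, and an \emph{end item} $z=(L,\beta_z)$ with $P(z),M(z)\ge0$. An
item $x$ is \emph{admissible} if it lies in the box, $0\le P(x)\le P(z)$ and
$0\le M(x)\le M(z)$. We measure costs relative to the start item, writing
$D_q(x)=F_q(x)-F_q(o)$.

\begin{lemma}\label{lem:double}
Given a frame in $\R^{d_0}$ and $m=2^h$, there is a frame in $\R^{d_0+h}$,
with box $[0,L^*]$, start item $o^*$ and end item $z^*$, that has the following
properties. Every admissible item $x$ has admissible copies $x[1],\dots,x[m]$,
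and every $q\in[0,L]$ has copies $q[1],\dots,q[m]\in[0,L^*]$, such that:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $o[1]=o^*$, $z[m]=z^*$, and $z[s]=o[s+1]$ for $s<m$;
\item $D_{q[t]}(x[s])$ equals $0$ if $s<t$, equals $D_q(x)$ if $s=t$, and
equals $D_q(z)$ if $s>t$;
\item $L^*-q[t]=(L-q)[m+1-t]$.
\end{enumerate}
Moreover $\|L^*\|=3^h\|L\|$, and integrality of coordinates and of the values
of $P$ and $M$ is preserved.
\end{lemma}

\begin{proof}
The case $h=0$ is trivial, so first let $h=1$. Put $K=\|L\|=P(z)+M(z)$ and
$L^*=(2L,K)$. For $x=(a,\beta)$, abbreviate $P=P(x)$ and $M=M(x)$, so that
$\|a\|=P+M$ and $\beta=M-P$. Define
\begin{align*}
 q[1]&=(q,\,K), & x[1]&=\bigl((a,\,P),\ M\bigr),\\
 q[2]&=(q+L,\,0), & x[2]&=\bigl((a+L,\,P(z)+M),\ M(z)-P\bigr).
\end{align*}
All these points lie in $[0,L^*]$. Properties (a) and (c) are immediate, with
$z^*=(L^*,\beta_z)$. Direct substitution gives
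\[
 P(x[1])=P,\quad M(x[1])=P+M,\quad P(x[2])=P(z)+P+M,\quad M(x[2])=K+M.
\]
In particular $P(z^*)=P(z)+K$ and $M(z^*)=K+M(z)$, so both copies of $x$ are
admissible. Since $a\le q+L$ and $q\le a+L$ in every coordinate,
\begin{align*}
 F_{q[1]}(x[1])&=M+\|a-q\|+K-P=F_q(x)+K,\\
 F_{q[2]}(x[2])&=M(z)-P+\|a-q\|+P(z)+M=F_q(x)+K,\\
 F_{q[2]}(x[1])&=M+\|q+L\|-\|a\|+P=\|q+L\|,\\
 F_{q[1]}(x[2])&=M(z)-P+\|a\|+\|L-q\|+M(z)-M=2M(z)+\|L-q\|.
\end{align*}
The last two values do not depend on $x$. Together with $z[1]=o[2]$, this
gives (b).

For $h>1$, apply the case $h=1$ to the frame obtained for $h-1$. Number the
first images of its copies $1,\dots,m/2$, and the second images
$m/2+1,\dots,m$. Properties (a)--(c) follow from the same properties of the
two stages. The last assertion is clear from the formulas.
\end{proof}

\subsection{The Cost of a Lie}

\begin{lemma}\label{lem:cycle}
The Condorcet profile on $2^d$ items is realized in $\ell_1^d$ with prices.
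\end{lemma}

\begin{proof}
Start with the frame $[0,1]\subset\R$ and the end item $z=(1,-1)$. The user
$q=1$ has $D_q(z)=-2$, and its mirror image $1-q=0$ has $D_{1-q}(z)=0$. Apply
Lemma~\ref{lem:double} with $m=2^{d-1}$. Let $y_0=o^*$, and let $y_s=z[s]$ and
$q_s=q[s]$ for $s\in[m]$. By (b) and (c), for $0\le s\le m$ and $t\in[m]$,
\begin{equation}\label{eq:out}
  D_{q_t}(y_s)=-2\cdot\one[s\ge t],\qquad D_{L^*-q_t}(y_s)=0.
\end{equation}

We now walk back along the mirror image of this path. Write $y_s=(a_s,\beta_s)$
and put
\[
  y_{m+s}=(L^*-a_s,\ \beta_m+\beta_s)\quad(0\le s<m),
  \qquad q_{m+t}=L^*-q_t\quad(t\in[m]).
\]
For $s=0$ this agrees with the earlier $y_m$. Every user $u$ satisfies
$F_u(y_{m+s})-F_u(y_m)=D_{L^*-u}(y_s)$. Hence \eqref{eq:out} gives
$D_{q_t}(y_s)=-2\cdot\one[s\ge t]$ for all $0\le s<2m$ and $t\in[2m]$. Adding
$s/m$ to the price of $y_s$ produces twice \eqref{eq:stair}, for $2m$ items.
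\end{proof}

By Lemmas~\ref{lem:adversary} and~\ref{lem:cycle}, deterministic learners need
$2^d(k+1)$ queries. By \eqref{eq:upper}, the deterministic complexity divided
by $k$ has upper limit at most $(1+\eta)2^d$ for every $0<\eta\le1/2$. This
proves the last statement of Theorem~\ref{thm:manhattan}.

Lemma~\ref{lem:support} also shows that no Condorcet profile on more than
$2^d$ items is realized in $\ell_1^d$. Thus, without prices, the Manhattan
dimension of the Condorcet profile on $n$ items is $\lceil\log_2n\rceil$ or
$\lceil\log_2n\rceil+1$.

\subsection{The Noiseless Term}

Let $m=2^{d-3}$, and let $N=2^b$ be the largest power of two with
$2mN^2\le n$. Since $n\ge2^d$, we have $b\ge1$ and $b=\Omega(\log(2n/2^d))$.
We build one instance with prices in dimension $d-1$ that requires both
$\Omega(mb)$ and $\Omega(mk)$ queries. Removing the prices then completes the
proof of Theorem~\ref{thm:manhattan}.

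\paragraph{One copy.}
Take the frame $[0,N]^2$ with end item $z=((N,N),0)$, so that $P(z)=M(z)=N$.
The users are $u_\theta=(\theta,N)$ for $\theta\in[N]$. The items are $z$ and
\[
  x(i,j)=\bigl((i+j,\,0),\ j-i\bigr),
  \qquad i,j\in\mathbb Z_{\ge0},\quad i+j\le N.
\]
They are admissible, because $P(x(i,j))=i$ and $M(x(i,j))=j$. Also $o=x(0,0)$.
The costs are
\[
 F_{u_\theta}(x(i,j))=N+
 \begin{cases}2j-\theta,&\theta\le i+j,\\ \theta-2i,&\theta\ge i+j,\end{cases}
 \qquad F_{u_\theta}(z)=N-\theta.
\]
For $1\le r<N$, let $\Gamma_r$ be the directed path
\[
  o,\ x(0,r),\ x(1,r),\ x(1,r-1),\ x(2,r-1),\ \dots,\ x(r,1),\ x(r,0),\ z.
\]
Its inner items have $i+j\in\{r,r+1\}$. On these items, a user with
$\theta\le r$ pays $N+2j-\theta$, and a user with $\theta>r$ pays
$N+\theta-2i$. So the first step lowers no cost. The steps that raise $i$, and
the last step, leave the costs of all $\theta\le r$ unchanged. The steps that
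lower $j$ leave the costs of all $\theta>r$ unchanged.

Number the items with $o$ first, $z$ last, and the others by increasing $i$
and then by decreasing $j$. Every $\Gamma_r$ goes forward in this numbering.

\paragraph{Many copies.}
Apply Lemma~\ref{lem:double} with $h=d-3$, identifying $z[s]$ with $o[s+1]$.
There are at most $m(N+1)(N+2)/2+1\le2mN^2\le n$ items. Number them copy after
copy, starting from $0$, and add $\ell/n$ to the price of item number $\ell$.
The costs were integers, so this only breaks ties, in favor of earlier items.
After scaling by $n$, all data are integers of size polynomial in $n$.

Let $\sigma_{t,\theta}$ be the ranking of the user $u_\theta[t]$. By
Lemma~\ref{lem:double}(b) and the computation above:
\begin{enumerate}[label=(P\arabic*),itemsep=2pt]
\item Every $\sigma_{t,\theta}$ places $z^*$ before $o^*$, since
$D_{u_\theta}(z)=-2\theta<0$.
\item If $t\ne s$, then $\sigma_{t,\theta}$ orders the items of copy $s$ by
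their numbers.
\item Each edge of the path $\Gamma_r[s]$ is ordered forward by
$\sigma_{s,\theta}$ for all $\theta\le r$, or for all $\theta>r$. Fix one such
side and call it \emph{safe} for this edge.
\end{enumerate}

A query either places $o^*$ before $z^*$, or places $z[s]$ before $o[s]$ for
some $s$. By (P1) and (P2), Lemma~\ref{lem:adversary} applies to
$\sigma_{1,1},\dots,\sigma_{m,1}$. This gives the bound $\Omega(mk)$.

\paragraph{A truthful oracle.}
Draw $\theta_1,\dots,\theta_m\in[N]$ independently and uniformly. We first
define a reference run that keeps a dyadic interval $I_s\ni\theta_s$ for each
copy, initially $I_s=[N]$. If the query $\pi$ places $o^*$ before $z^*$, return
that pair. Otherwise take the first $s$ for which $\pi$ places $z[s]$ before
$o[s]$, and repeat the following step while $|I_s|>1$.
\begin{quote}
Let $r$ be the last element of the lower half of $I_s$, and take the first
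edge of $\Gamma_r[s]$ that $\pi$ reverses. Replace $I_s$ by the half that
contains $\theta_s$. If this half is on the safe side for the edge, return the
edge and end the round.
\end{quote}
If the loop finishes without returning an edge, return $\{o[s],z[s]\}$. Let
$\tau_s\le\infty$ be the first round in which this happens for copy $s$.

Draw $t\in[m]$ uniformly, independently of everything else, and let the target
be $\sigma_{t,\theta_t}$. By (P1)--(P3), every answer of the reference run
before round $\tau_t$ is truthful for this target. The oracle copies these
answers and is truthful afterwards. It forces at least $\tau_t$ queries
without lying.

Let $\tau$ be the $\lceil m/2\rceil$th smallest of $\tau_1,\dots,\tau_m$. By
round $\tau$, the reference run has made at least $mb/2$ halvings. Given the
past of the run and the learner's randomness, $\theta_s$ is uniform on $I_s$,
so each halving ends the round with probability $1/2$. A round therefore
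contains at most two halvings in conditional expectation. The event
$\{\tau\ge j\}$ is determined before round $j$. Summing over rounds gives
\[
  2\,\mathbb E\tau=2\sum_{j\ge1}\Pr[\tau\ge j]\ge mb/2,
\]
where the inequality is trivial if $\mathbb E\tau=\infty$. Finally, at least
half of the indices satisfy $\tau_s\ge\tau$, and $t$ is independent of the
reference run. Hence $\mathbb E\tau_t\ge mb/8$. By averaging, some fixed choice
of $t,\theta_1,\dots,\theta_m$ achieves this bound.

\subsection{Queries from the Class}\label{sec:proper}

We prove Theorem~\ref{thm:proper}. The $\ell_1$ plane is isometric to the
$\ell_\infty$ plane, and we work in the latter.

Let $m=\lfloor(n-10)/4\rfloor$ and $K=2m+2$. The candidate users are $(t,0)$
for the integers $t\in[-m,m]$. For each such $t$ we place an item $y_t$ at
$(t,0)$ with price $1/8$, and an item $y_t'$ at $(t,1)$ with price $0$. For
each $e\in\{\pm e_1,\pm e_2\}$ we place an item $w_e$ at $Ke$ with price
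$\rho_e$, and an item $w_e'$ at $-Ke$ with price $0$. Here
$\rho_{\pm e_1}=2m+1/2$ and $\rho_{\pm e_2}=1/4$. When $\|q\|\le K/2$,
\begin{equation}\label{eq:fence}
  F_q(w_e)-F_q(w_e')=\rho_e-2\langle q,e\rangle .
\end{equation}
In particular every candidate prefers $w'_e$ to $w_e$.

Consider a query induced by a user $q$, and let
$B=[-m-\frac12,m+\frac12]\times[-\frac14,\frac14]$. There are three cases.
\begin{itemize}[itemsep=2pt]
\item If $q\in B$, choose $t$ with $|q_1-t|\le1/2$. Then $F_q(y_t)\le5/8$ and
$F_q(y'_t)\ge3/4$, so $q$ prefers $y_t$. Every candidate other than $(t,0)$ is
equidistant from the two items and prefers $y'_t$.
\item If $q\notin B$ and $\|q\|\le K/2$, then \eqref{eq:fence} is at most
$-1/4$ for some $e$. So $q$ disagrees with all candidates on $\{w_e,w_e'\}$.
\item If $\|q\|>K/2$, choose $e$ with $\langle q,e\rangle=\|q\|$. Then
$\|q+Ke\|=\|q\|+K$ and $\|q-Ke\|\le\|q\|$, so
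$F_q(w_e)-F_q(w'_e)\le\rho_e-K\le-3/2$. Again $q$ disagrees with all
candidates.
\end{itemize}
All these preferences have margin at least $1/8$. A small generic change of
the prices therefore preserves them and removes the candidates' ties.
Lemma~\ref{lem:adversary}, applied to the $2m+1$ candidates, finishes the
proof.

\section{\texorpdfstring{$\ell_p$}{lp} Distances}\label{sec:lp}

This section proves Theorem~\ref{thm:lp}.

\subsection{The Upper Bound}

For even $p$ we use the standard linearization. Up to a term depending only on
$q$, the polynomial $\|a-q\|_p^p$ is linear in the $pd$ features $a_c^i$, where
$c\in[d]$ and $i\in[p]$. The bound of \cite{AMM} for linear rankings gives
$O(p^2d^2\log n+pdk)$.

For $p=\infty$ and $d\le n$, apply Theorem~\ref{thm:norms}(i) with $f=2d$. For
$d>n$, use the general bound $O(n\log n+nk)$ of \cite{AMM}.

\subsection{The Lower Bound}

Fix $p\in(1,\infty)$ that is not an even integer. Index rows by items
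$s\in\{0,\dots,n-1\}$ and columns by users $t\in[n]$. Let $\cM_j$ be the
closure of the set of matrices
\[
  \bigl(\|a_s-q_t\|_p^p+\beta_s+\gamma_t\bigr)_{s,t},
  \qquad a_s,q_t\in\R^j,\quad\beta_s,\gamma_t\in\R.
\]

\begin{lemma}\label{lem:cone}
We have $\cM_i+\cM_j\subseteq\cM_{i+j}$, and every matrix of rank one belongs
to $\cM_1$. If a matrix in $\cM_j$ has distinct entries in each column, then
the orders of its columns are rankings in an unpriced instance in
$\ell_p^{j+1}$.
\end{lemma}

\begin{proof}
For the first claim, concatenate coordinates. For the second, let
$c=(p(p-1)\varepsilon^2)^{-1/p}$. As $\varepsilon\to0$, Taylor's formula gives
\[
 \bigl|c(1+\varepsilon\alpha_s)-c\varepsilon\lambda_t\bigr|^p
 =\frac{1+p\varepsilon(\alpha_s-\lambda_t)}{p(p-1)\varepsilon^2}
  +\frac{(\alpha_s-\lambda_t)^2}2+O(\varepsilon).
\]
Up to row and column terms, this tends to $-\alpha_s\lambda_t$, and
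$\alpha,\lambda$ are arbitrary real vectors.

For the last claim, a close enough approximation has the same column orders,
and $\gamma_t$ does not affect them. Add a constant so that all $\beta_s\ge0$.
Then place item $s$ at $(a_s,\beta_s^{1/p})$ and user $t$ at $(q_t,0)$.
\end{proof}

For $x,u>0$ define
\[
  \phi(x,u)=|x-u|^p-u^p-\sum_{0\le i<p}\binom pi(-u)^ix^{p-i}.
\]
The terms $u^p$ and $x^p$ are column and row terms, and the other
$\lceil p\rceil-1$ terms of the sum have rank one. So every matrix
$(\phi(x_s,u_t))$ lies in $\cM_{\lceil p\rceil}$.

The ratio $\phi(x,u)/u^p$ depends only on $u/x$. As $u/x\to\infty$ it tends to
$0$, since the sum contains only powers $u^i$ with $i<p$. As $u/x\to0$, expand
$(x-u)^p$ in its binomial series. The terms with $i<p$ cancel, and those with
$i>p$ are $o(u^p)$. A term with $i=p$ occurs only when $p$ is an integer, and
then equals $-u^p$ because $p$ is odd. Hence the ratio tends to $-\omega$,
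where $\omega=2$ for odd $p$ and $\omega=1$ for noninteger $p$. (For even $p$
this limit would be $0$.)

Take $x_s=K^{2s+1}$ and $u_t=K^{2t}$. As $K\to\infty$,
\[
  \phi(x_s,u_t)+\omega u_t^p\,\frac sn
  =\omega u_t^p\Bigl(\frac sn-\one[s\ge t]+o(1)\Bigr).
\]
This matrix lies in $\cM_{\lceil p\rceil+1}$. For large $K$, by
\eqref{eq:stair}, its columns give the Condorcet profile.
Lemmas~\ref{lem:cone} and~\ref{lem:adversary} prove the lower bound in
dimension $\lceil p\rceil+2$, and hence in every higher dimension.

\paragraph{Three dimensions.}
If $1<p<2$, then $\phi(x,u)=|x-u|^p-u^p-x^p+pux^{p-1}$. We use the matrix
$\phi(x_s,u_t)+u_ts/n$ instead. It lies in $\cM_2$, because the two terms that
are linear in $u_t$ together have rank one.

For fixed $x$, the ratio $\phi(x,u)/u$ tends to $px^{p-1}$ as $u\to\infty$,
since $|x-u|^p-u^p=O(u^{p-1})=o(u)$. For fixed $u$, it tends to $-u^{p-1}$ as
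$x\to\infty$. Choose $1=x_0<u_1<x_1<u_2<\cdots$ one after another, growing so
fast that $u_t^{p-1}\ge2$ and each ratio $\phi(x_s,u_t)/u_t$ is within $1/(3n)$
of its limit. After column $t$ is divided by $u_t$, its entries are within
$1/(3n)$ of
\[
  px_s^{p-1}+\frac sn\quad(s<t),\qquad\qquad -u_t^{p-1}+\frac sn\quad(s\ge t).
\]
Both groups of entries increase with $s$. The first group is positive and the
second is negative. So the columns again give the Condorcet profile, which is
now realized in $\ell_p^3$.

\section{Open Questions and Future Directions}\label{sec:open}

\paragraph{The noiseless term.}
Our bounds are tight in their dependence on $k$ for Manhattan distance and for
the hard norms, but two gaps remain when $k=0$. For Manhattan distance and
$n\ge4^d$, the complexity lies between $\Omega(2^d\log n)$ and
$O(d\,2^d\log n)$. For the norms in Theorem~\ref{thm:norms}(ii), it lies
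between $\Omega(n)$ and $O(n\log n)$.

\paragraph{The cost of a lie for other polytopes.}
With prices, the asymptotic cost of a lie is at most the number of facets, and
equality holds for $\ell_1$. What is it for the regular $f$-gon?

\paragraph{Unpriced instances.}
Theorem~\ref{thm:lp} leaves the lowest dimensions open. Is the cost of a lie
bounded in every normed plane when there are no prices? Must the dimension of
a hard $\ell_p$ instance grow with $p$?

\paragraph{Bounded precision.}
Can price plus Euclidean distance in the plane be learned with
$\operatorname{polylog}(n)$ queries when $k=0$ and all locations and prices are
integers of size polynomial in $n$?

\subsection*{AI disclosure}
The results and the text of this paper were produced by an AI system.

\end{document}
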